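\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}\newtheorem{lem}{Lemma}\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}\newcommand{\Pj}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{cov}\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Bin}{Bin}

\title{Matrix completion with partially informed manipulators:\\
Sharp sample-robustness-knowledge tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a manipulator must know about a low-rank matrix in
order to prevent its completion. For an $m\times n$ matrix of rank $r$ and
incoherence $\mu$, sampled at rate $p$, Chen, Xu, Caramanis and Sanghavi showed
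that on the order of $pn/(\mu r)$ corrupted columns defeat every algorithm.
Their adversary knows the matrix. We show that knowledge has a sharp threshold,
located at $m\big(1-(1-p)^{pn/(\mu r)}\big)$ rows or the equivalent number of
bits. Just above it, $(1+\eps)pn/(\mu r)$ corrupted columns can make recovery
impossible. Just below it, the matrix can be recovered exactly in the presence
of $(1-\eps)n/(\mu r)$ colluding columns that choose both their values and
their observed locations, and this number is optimal. For generic matrices we
find a second sharp threshold, of order $m\min\{r,p^2n\}$, below which nearly
half of all columns may be corrupted. Under conditions that are stronger by
powers of $\mu r$, the first threshold is attained by an efficient algorithm.
\end{abstract}

\section{Introduction}

Chen, Xu, Caramanis and Sanghavi~\cite{CXCS} studied the completion of a
low-rank matrix whose $n$ authentic columns are mixed with $n_c=\gamma n$
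columns supplied by an adversary. They proved that trimming followed by convex
optimization succeeds when $\gamma\lesssim p/((\mu r)^{3/2}\log^3 n)$, and that
no method succeeds when $\gamma\ge 2p/(\mu r)$. Robustness is thus proportional
to the sampling rate $p$, which in applications is very small.

The attack behind the lower bound is easy to describe. Think of rows as items
and columns as users. The fate of one item may rest with only $pn/(\mu r)$
users who rated it. The adversary opens equally many accounts, which lie about
this item and behave like authentic users on all the others. To behave in this
way, the accounts must report correct values from the very subspace that the
system is trying to learn. Does a manipulator really need this information, and
if so, how much of it?

The question is not settled by discarding the columns that fit badly. A
manipulator who knows a few rows can create any number of perfectly consistent
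accounts, by revealing only those rows and the target. With more accounts it
can also guess further entries, or try to alter the rows on which its accounts
will be checked.

We determine the required knowledge, including the leading constant. In
informal terms, \emph{to outvote a group of users, a manipulator must know as
much about the matrix as that group has revealed}. Additional accounts cannot
make up for a shortfall, until there are enough of them to replace an entire
direction of the column space. Below the threshold, the factor $p$ disappears
from the tradeoff.

\paragraph{Paper Organization}
Section~\ref{sec:setup} defines the model. Section~\ref{sec:main} states the
threshold theorems and then compares them with earlier work.
Section~\ref{sec:impl} gives the efficient algorithm. The three theorems are
proved in Sections~\ref{sec:pf1}--\ref{sec:pf3}, and the supporting lemmas in
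the appendix. Section~\ref{sec:concl} concludes.

\subsection{Motivating Applications}

\paragraph{Collaborative Filtering}
Accounts are cheap, whereas information about other people's preferences has
to be collected from leaked profiles or from the system's own predictions. Our
results say how much leakage can be tolerated.

\paragraph{Crowdsourcing}
Suppose $m$ binary questions have uniformly random answers, and each reliable
worker answers a random $p$ fraction of them correctly. Colluding spammers may
choose which questions to answer, but learn the correct answers only by doing
the work. Our results say how much work they must do to overturn one answer.

\subsection{Main Contributions}
\begin{enumerate}
\item We define an explicit threshold $\kappa^*$ and prove exact recovery
against every adversary with knowledge at most $(1-\eps)\kappa^*$. The sampling
condition is that of~\cite{CXCS}. The tolerated ratio is
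$\gamma=(1-\eps)/(\mu r)$ in general and $\gamma=1-\eps$ for generic matrices.
\item We prove that the bounds on the knowledge and on $\gamma$ are both
optimal, with their constants.
\item We give an efficient algorithm that attains the general threshold when
$\gamma\lesssim(\mu r)^{-3}$ and $p\gtrsim(\mu r)^4\log^2(m+n)/\min\{m,n\}$.
For bounded $\mu r$ it tolerates a constant fraction of corrupted columns at a
vanishing sampling rate.
\end{enumerate}

\section{Problem Setup}\label{sec:setup}

The matrix $M\in\RR^{m\times(n+n_c)}$ has a fixed, unknown set $J_0$ of $n$
authentic columns. They form a rank-$r$ matrix $L_0=AB^\top$ with entries
$\ip{a_i}{b_j}$, where $a_i,b_j\in\RR^r$. We call $b_j$ the \emph{taste} of
user $j$. Let $\Omega$ be the set of observed entries, and $S_j\subseteq[m]$
the set of rows observed in column $j$.

An algorithm \emph{succeeds} if it outputs the column space $\col(L_0)$. Under
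our sampling conditions, with high probability this determines every authentic
column from its observed entries (by~\eqref{eq:chernoff} below). It also
exposes every corrupted column that cannot be completed within $\col(L_0)$.
This is the notion of success in~\cite{CXCS}. The algorithm is given $n,r,\mu$
and $p$.

\subsection{Assumptions}

\subsubsection{Incoherence and Sampling}
An $m\times n$ matrix of rank $r$ with singular vectors $U,V$ is
\emph{$\mu$-incoherent} if the rows of $U$ have squared norm at most $\mu r/m$
and those of $V$ have squared norm at most $\mu r/n$.

\begin{assumption}[Sampling]\label{as:samp}
Each entry of $L_0$ is observed with probability $p$, independently of the
other entries and of $A$.
\end{assumption}

\subsubsection{Unpredictability}
For ignorance to have a meaning, some part of the matrix must be random. We
take $A$ random and $B$ fixed. The algorithm knows neither $B$ nor the law of
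$A$.

\begin{assumption}[Unpredictability]\label{as:unp}
One of the following holds.
\begin{description}
\item[Model I (arbitrary tastes).] The rows $a_i$ are independent, and for some
$h\ge1$ we have $\mathbb P[\ip{a_i}{v}=x]\le2^{-h}$ for all $i$, $v\ne0$ and
$x$. In this model put $s:=n/(\mu r)$ and $q:=1$.
\item[Model II (generic matrix).] $A$ has a density on $\RR^{m\times r}$, and
any $r$ tastes are linearly independent. In this model put $s:=n$, $q:=r$ and
$h:=\infty$.
\end{description}
\end{assumption}

Model I with $h=1$ covers a matrix $A$ of random signs, and also any fixed $A$
perturbed by arbitrarily small random signs. So it does not rely on ratings
having many digits. Model II covers the Gaussian factors used in the
simulations of~\cite{CXCS}.

\subsubsection{Corrupted Columns}
A \emph{query} returns an entire row of $A$ in Model I. In Model II it returns
one linear functional of $A$, for example an entry of $L_0$. A \emph{strategy}
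is a measurable procedure that makes at most $t$ adaptive queries and then
outputs the observed locations and values of all the corrupted columns.

\begin{assumption}[Knowledge]\label{as:know}
The adversary prepares $2^\beta$ strategies without seeing $A$. In doing so it
may use $B$, the law of $A$, the sets $(S_j)_{j\in J_0}$ and private
randomness. The strategy that is played is then selected with full knowledge of
$A$. The \emph{knowledge} of the adversary is
\[ \kappa:=t+\beta/h. \]
\end{assumption}

In other words, the adversary receives an arbitrary hint of $\beta$ bits and
asks $t$ questions. There is no other restriction on the corrupted columns.

\section{Main Results: Algorithms, Guarantees and Limits}\label{sec:main}

Define the \emph{coverage} of a set $D$ of columns, and its expectation for $N$
authentic columns, by
\[
\cov(D):=\sum_{i=1}^m\min\big\{q,\ |\{j\in D:i\in S_j\}|\big\},\qquad
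f(N):=m\,\mathbb E\min\{q,\Bin(N,p)\}.
\]
In Model I, the coverage is the number of distinct items rated by $D$. The
threshold is
\begin{equation}\label{eq:kstar}
\kappa^*:=f(\lfloor ps\rfloor)=
\begin{cases}
m\big(1-(1-p)^{\lfloor pn/(\mu r)\rfloor}\big)&\text{in Model I},\\
m\,\mathbb E\min\{r,\Bin(\lfloor pn\rfloor,p)\}&\text{in Model II}.
\end{cases}
\end{equation}
Throughout, $\eps\in(0,1)$ is fixed, and we write
\[
d:=\mu r,\quad \ell:=\log(m+n),\quad \eta:=\eps/20,\quad
k:=\lfloor(1-\eta)ps\rfloor,\quad N_0:=\lceil q/(\eta p)\rceil .
\]

Algorithm~\ref{alg:1} looks for an explanation of the data in which every item
has enough raters, and every small group of users has the coverage expected of
a group of its size.

\begin{algorithm}[H]
\caption{Coverage Decoder}\label{alg:1}
\textbf{Find} a set $J$ of $n$ columns and a $\mu$-incoherent rank-$r$ matrix
$L'=(\ip{a_i'}{b_j'})_{i\in[m],j\in J}$, with $a_i',b_j'\in\RR^r$, such that:
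\begin{enumerate}
\item[(a)] $L'$ agrees with all observed entries in $J$, and in Model II any
$r$ of the $b_j'$ are independent;
\item[(b)] for all $i\in[m]$ and $v\neq0$, at least $k$ columns $j\in J$ have
$i\in S_j$ and $\ip{v}{b_j'}\ne0$;
\item[(c)] $|S_j|\le2pm$ for all $j\in J$, and $\cov(D)\ge(1-\eta)f(|D|)$ for
all $D\subseteq J$ with $|D|\le N_0$.
\end{enumerate}
\textbf{Output} $\col(L')$.
\end{algorithm}

\subsection{Sufficient Conditions for Recovery}

\begin{thm}\label{thm:1}
There is a constant $C_\eps$ with the following property. Suppose
Assumptions~\ref{as:samp}--\ref{as:know} hold,
\begin{equation}\label{eq:p}
p\ge C_\eps\frac{\mu r\log^2(m+n)}{\min\{m,n\}},
\end{equation}
and
\[ n_c\le(1-\eps)s,\qquad \kappa\le(1-\eps)\kappa^*. \]
Then the probability that $L_0$ is $\mu$-incoherent and Algorithm~\ref{alg:1}
fails is at most $(m+n)^{-3}$.
\end{thm}

The proof is in Section~\ref{sec:pf1}.

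\subsubsection{Consequences}

\paragraph{Sparse sampling.} If $p^2s\ll q$, then $\kappa^*\sim(ps)(pm)$. An
attack by $ps$ accounts with $pm$ ratings each must pay separately for almost
every rating. No scheme for sharing knowledge among accounts is cheaper.

\paragraph{Dense sampling.} If $p^2s\gg q$, then $\kappa^*\sim mq$. Consider a
generic matrix satisfying~\eqref{eq:p} with $p\gg\sqrt{r/n}$. An adversary who
owns $49\%$ of the columns and has measured $99\%$ of the $mr$ parameters of
$A$ cannot change a single prediction.

\paragraph{Crowdsourcing.} The example in the introduction is Model I with
$r=\mu=h=1$. All answers are recovered against $(1-\eps)n$ spammers, provided
they hold at most $(1-\eps)m(1-(1-p)^{\lfloor pn\rfloor})$ bits about the
answers.

\subsection{Information-Theoretic Limits for Recovery}

\begin{thm}\label{thm:2}
Suppose \eqref{eq:p} holds and $\mu\ge2$. In Model I suppose also that $s$ and
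$h$ are integers. In either model there is a distribution over instances, with
$L_0$ being $\mu$-incoherent with probability at least $1-(m+n)^{-3}$, that has
the following property. If
\begin{enumerate}
\item[(i)] $n_c\ge(1+\eps)ps$ and $t+\beta/h\ge(1+\eps)\kappa^*$, or
\item[(ii)] $n_c\ge s$ and $t=\beta=0$,
\end{enumerate}
then some adversary satisfying Assumption~\ref{as:know} makes every algorithm
fail with probability at least $\frac12-(m+n)^{-3}$.
\end{thm}

The proof is in Section~\ref{sec:pf2}. It also covers the crowdsourcing
example, where $\mu=1$. The adversaries it constructs do not use the sets
$(S_j)_{j\in J_0}$.

\subsection{Sample-Robustness-Knowledge Tradeoffs}

In the whole range $(1+\eps)ps\le n_c\le(1-\eps)s$, recovery can be guaranteed
when $\kappa\le(1-\eps)\kappa^*$ and cannot when $\kappa\ge(1+\eps)\kappa^*$.
The threshold does not depend on $n_c$. Viewed as a function of $\kappa$, the
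number of tolerable columns stays at $s$ up to the threshold and then falls by
a factor of at least about $1/p$. Against a partially informed adversary, more
samples therefore buy tolerance to leakage rather than tolerance to accounts.
The tolerable leakage grows quadratically in $p$ until it saturates at $mq$.

\subsection{Connections to Prior Work and Innovation}

The closest work is~\cite{CXCS}, whose guarantee is the best we know of for
exact recovery when corrupted columns choose their observed locations. It
allows a deterministic matrix and unlimited knowledge. Theorem~\ref{thm:1}
tolerates more corrupted columns by a factor of order
$\sqrt{\mu r}\,\ell^3/p$ in Model I, and Theorem~\ref{thm:2} shows that the
limit on knowledge is needed for this. Zhang, Lin and Zhang~\cite{ZLZ} prove
exact recovery when all columns are sampled at random at a constant rate.
Klopp, Lounici and Tsybakov~\cite{KLT}, and Steinhardt, Valiant and
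Charikar~\cite{SVC}, give approximate guarantees. Wang and Xu~\cite{WX} bound
the error of matrix factorization under two specific kinds of attack. Attacks
that need little knowledge have been studied experimentally~\cite{LR,BMB}. We
are not aware of an earlier lower bound on the knowledge needed to manipulate
matrix completion.

Measuring ignorance by the number of available strategies follows Langberg's
oblivious channels~\cite{Lan}. Dey, Jaggi and Langberg~\cite{DJL} showed in
channel coding that a sufficiently uninformed jammer is no stronger than a
blind one. The principle that forgery requires information about a secret comes
from authentication theory~\cite{Sim}. In our problem there is no code or key to
design. The secret is the matrix, and the decoder does not know it either.

Several of our tools are borrowed. Lemma~\ref{lem:close} adapts to corrupted
columns an argument of Yan et al.~\cite{Yan}, which combines bases containing
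few discrepancies with the zero-pattern bound of~\cite{RBG}. The attack in
Theorem~\ref{thm:2}(i) is a version of the one in~\cite{CXCS}, with its
knowledge accounted for. Section~\ref{sec:pf3} applies the oracle-problem
method of~\cite{XCS,CXCS} and the golfing scheme of~\cite{Gross} to the convex
program of~\cite{CLMW}, and the voting step is a form of random sample
consensus~\cite{FB}. The new ingredients are the bound on forged coverage
(Lemma~\ref{lem:forge}), the argument that turns it into exact recovery, and a
vote that samples items instead of users.

\section{An Efficient Implementation}\label{sec:impl}

Algorithm~\ref{alg:1} is an exhaustive search. For Model I,
Algorithm~\ref{alg:2} below is an efficient alternative. It sets aside the rows
with suspiciously many observations, recovers the remaining rows $G$ by convex
optimization, and decides each of the other rows by a vote.

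The vote uses the following procedure, applied to a set $D$ of columns with
estimated tastes $v_j$.

\medskip\noindent\textsc{Enroll}$(D)$. Give each row in $G$ an empty list, and
go through the columns $j\in D$ in order. Call a row in $S_j\cap G$ \emph{new}
for $j$ if $v_j$ is not in the span of the tastes on its list. If at least
$\theta:=\eta^2pm/4$ rows are new for $j$, append $j$ to their lists. The
\emph{score} of $D$ is the final number of nonempty lists.

\begin{algorithm}[H]
\caption{Trimming and Coverage Voting}\label{alg:2}
Let $\tau=C_1d/(p\sqrt{mn})$ and $\zeta=(8C_1d)^{-2}$, where $C_1$ is a large
universal constant.

\textbf{Trimming.} Discard the columns with $|S_j|>2pm$. Mark each column as
\emph{pilot} with probability $\eta$ and as \emph{main} otherwise. Let $G$ be
the set of rows observed in at most $(1+\zeta)\eta pn$ pilot columns.

\textbf{Solve}, on the rows $G$ and the main columns,
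\begin{equation}\label{eq:prog}
\text{minimize}_L\quad\|L\|_*+\tau\|\Pj_\Omega(M-L)\|_1 .
\end{equation}
Let $(\hat a_i)_{i\in G}$ be the rows of a basis matrix for the column space of
the solution.

\textbf{Screening.} Keep a main column $j$ if the system
$\ip{\hat a_i}{v}=M_{ij}$, $i\in S_j\cap G$, has a unique solution $v_j$ and
$v_j\ne0$.

\textbf{Voting.} For each $i\notin G$, let $D_i$ be the set of kept columns
with $i\in S_j$, and run \textsc{Enroll}$(D_i)$. Perform
$\lceil10\ell(2r)^{8/\eps^2}\rceil$ trials of the following kind. Draw
$N_1=\lceil2m\log(2r)/(\eps\kappa^*)\rceil$ rows independently and uniformly
from $[m]$, and form the equations $\ip{a}{v_j}=M_{ij}$ for all $j$ on their
lists (rows outside $G$ have empty lists). If there is a unique solution,
record it as a candidate. Let $\hat a_i$ be a candidate $a$ for which
$\{j\in D_i:\ip{a}{v_j}\ne M_{ij}\}$ has the smallest score.

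\textbf{Output} the column space of the matrix with rows
$\hat a_1,\dots,\hat a_m$.
\end{algorithm}

For fixed $\eps$ the cost is one semidefinite program and polynomially many
arithmetic operations. As in the analysis of~\cite{CXCS}, we treat the
arithmetic and the solution of the program as exact.

\begin{thm}\label{thm:3}
There are constants $C_\eps,c_\eps>0$ with the following property. Suppose
Assumptions~\ref{as:samp}--\ref{as:know} hold in Model I, that $A$ and the
corrupted columns are jointly independent of $(S_j)_{j\in J_0}$, and that
\[
p\ge C_\eps\frac{(\mu r)^4\log^2(m+n)}{\min\{m,n\}},\qquad
\gamma\le\frac{c_\eps}{(\mu r)^3},\qquad \kappa\le(1-\eps)\kappa^*.
\]
Then the probability that $L_0$ is $\mu$-incoherent and Algorithm~\ref{alg:2}
fails is at most $(m+n)^{-3}$.
\end{thm}

A corresponding independence assumption is made in~\cite{CXCS}.
Theorem~\ref{thm:1} does not need it.

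\section{Proof of Theorem~\ref{thm:1}}\label{sec:pf1}

Call a pair $(J,L')$ \emph{admissible} if it meets the requirements of
Algorithm~\ref{alg:1}. We first show that the truth is admissible and that
every admissible pair is correct on most rows. If an admissible pair is wrong
on some rows, conditions (b) and (c) force the columns supporting the errors to
have large coverage. Most of this coverage lies on correct rows, where it
cannot be forged.

\subsection{Notation and Preliminaries}

The letter $C$ denotes universal constants, and \emph{w.h.p.} means with
failure probability $O((m+n)^{-5})$. We take $C_\eps$ as large as needed, which
also makes $m$, $n$ and $\ell$ large. Subscripts on a matrix denote
submatrices. A fixed change of basis gives $B^\top B=I$ and preserves the
assumptions, so that $\|b_j\|^2\le d/n$. Statements about the sampling of $L_0$
are conditional on a value of $A$ for which $L_0$ is $\mu$-incoherent.

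We use the matrix Chernoff bound~\cite{Tropp}. If $X$ is a sum of independent
positive semidefinite $r\times r$ matrices of norm at most $\alpha$, and
$\mathbb EX\succeq\pi I$, then for $0<\delta<1$,
\begin{equation}\label{eq:chernoff}
\mathbb P[X\not\succeq(1-\delta)\pi I]\le r\exp(-\delta^2\pi/(2\alpha)).
\end{equation}

\begin{lem}\label{lem:bases}
If $x_j\in\RR^r$ satisfy $\sum_jx_jx_j^\top\succeq\pi I$ and
$\|x_j\|^2\le\alpha$, then they contain $\lfloor\pi/\alpha\rfloor$ disjoint
bases of $\RR^r$.
\end{lem}
\begin{proof}
By Edmonds' theorem~\cite{Edm}, there are $g$ disjoint bases if, for every $c$,
each subspace of codimension $c$ misses at least $gc$ of the vectors. Projecting
onto the orthogonal complement of such a subspace and taking the trace shows
that it misses at least $c\pi/\alpha$.
\end{proof}

The increments $f(N+1)-f(N)=mp\,\mathbb P[\Bin(N,p)<q]$ are nonnegative and
nonincreasing. Hence $f$ is nondecreasing and $f(N)/N$ is nonincreasing. For
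integers $x\ge0$ we have $\min\{q,x\}\ge q(1-(1-1/q)^x)$, so
$mq\ge f(N)\ge mq(1-e^{-pN/q})$. It follows that
\begin{equation}\label{eq:f}
f(N_0)\ge(1-\eta)mq,\qquad f(N)\ge\tfrac14\eta pmN\ \ (N\le N_0),\qquad
f(k)\ge(1-2\eta)\kappa^*.
\end{equation}

\subsection{Admissible Pairs}

The pair $(J_0,L_0)$ is admissible w.h.p. Condition (a) is clear. In Model I,
\eqref{eq:chernoff} gives $\sum_{j\in J_0:\,i\in S_j}b_jb_j^\top\succeq
(1-\eta)pI$ for all $i$, and (b) follows from Lemma~\ref{lem:bases}. In
Model II, every row is observed in at least $(1-\eta)pn+r$ authentic columns,
and a hyperplane contains fewer than $r$ tastes. For (c), the bound on $|S_j|$
is a scalar Chernoff bound. If $|D|=N\le N_0$, then $\cov(D)$ is a sum of
independent variables in $[0,q]$ with mean $f(N)$. By~\eqref{eq:f}, it falls
below $(1-\eta)f(N)$ with probability at most
$\exp(-\eta^3pmN/(8q))\le(m+n)^{-20N}$. A union bound over $D$ gives (c).

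The next lemma is proved in Appendix~\ref{app:close}.

\begin{lem}\label{lem:close}
W.h.p., for every admissible pair $(J,L')$ there are $r$ columns in $J\cap J_0$,
with linearly independent tastes, on which $L'$ and $L_0$ differ in at most
$20d/(\eps p)$ entries in total.
\end{lem}

\subsection{The Cost of Forgery}

The following lemma is the only place where the limit on knowledge enters. Its
probability is over $A$, with the sets $(S_j)_{j\in J_0}$ and the strategies
held fixed. It is proved in Appendix~\ref{app:forge}.

\begin{lem}\label{lem:forge}
W.h.p.\ the following hold for all $R\subseteq[m]$ simultaneously.
\begin{enumerate}
\item[(a)] Let $D$ be a set of corrupted columns. Suppose there are vectors
$(v_j)_{j\in D}$, any $q$ or fewer of which are linearly independent, such that
$M_{ij}=\ip{a_i}{v_j}$ for all $j\in D$ and $i\in S_j\setminus R$. Then
\[\cov(D)\le\kappa+21\ell\,(r|D|+q|R|).\]
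\item[(b)] Let $D$ be a set of authentic columns such that $A_{S_j\setminus R}$
has rank less than $r$ for each $j\in D$. Then
$\cov(D)\le21\ell\,(r|D|+q|R|)$.
\item[(c)] If $|R|\le m/\ell^2$, then $A_{[m]\setminus R}$ has rank $r$.
\end{enumerate}
\end{lem}

\subsection{Exact Recovery}

Assume that the events above hold, and let $(J,L')$ be admissible. Let $K$ be
the set of columns given by Lemma~\ref{lem:close}, and put
$A':=L'_{\cdot K}(B_K^\top)^{-1}$. Then
\begin{equation}\label{eq:R}
R:=\{i:a_i'\neq a_i\}\quad\text{satisfies}\quad
|R|\le\frac{20d}{\eps p}\le\frac m{\ell^2}.
\end{equation}
By Lemma~\ref{lem:forge}(c), $A'$ has rank $r$, so $L'=A'B'^\top$ for some
$B'$. Admissibility does not depend on the factorization, and we use this one.
It remains to show that $R$ is empty.

Suppose it is not. Consider the columns that support an error:
\[
D^*:=\{j\in J:\ip{a_i'-a_i}{b_j'}\ne0\text{ for some }i\in S_j\}.
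\]
By condition (b), each row of $R$ is observed in at least $k$ columns of $D^*$.
Together with condition (c), this gives
\begin{equation}\label{eq:count}
|D^*|\ge k,\qquad k|R|\le2pm|D^*|.
\end{equation}
Choose $D\subseteq D^*$ of size $N:=\min\{|D^*|,N_0\}$.

Every $j\in D$ has $b_j'\ne0$ and $M_{ij}=\ip{a_i}{b_j'}$ on $S_j\setminus R$.
So Lemma~\ref{lem:forge}(a) applies to the corrupted members of $D$. For an
authentic $j\in D$, we have $\ip{a_i}{b_j}=\ip{a_i'}{b_j'}$ on $S_j$. This
forces $b_j'\ne b_j$, since otherwise $j\notin D^*$. It also gives
$A_{S_j\setminus R}(b_j'-b_j)=0$. So Lemma~\ref{lem:forge}(b) applies to the
authentic members. Coverage is subadditive, and therefore
\begin{equation}\label{eq:key}
(1-\eta)f(N)\le\cov(D)\le\kappa+42\ell\,(rN+q|R|).
\end{equation}

We claim that the last term is at most $\eta f(N)$. By~\eqref{eq:f},
$\ell rN/f(N)\le4\ell r/(\eta pm)$. If $N=|D^*|$, then \eqref{eq:f}
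and~\eqref{eq:count} give $\ell q|R|/f(N)\le8\ell q/(\eta k)$, where
$k/q\ge pn/(2d)$ in both models. If $N=N_0$, then \eqref{eq:f} and~\eqref{eq:R}
give $\ell q|R|/f(N)\le2/\ell$. By~\eqref{eq:p}, each of these ratios is at most
$\eta/84$ when $C_\eps$ is large, which proves the claim.

Finally, $f(N)\ge\min\{f(k),f(N_0)\}\ge(1-2\eta)\kappa^*$. Thus \eqref{eq:key}
yields $\kappa\ge(1-2\eta)^2\kappa^*>(1-\eps)\kappa^*$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:2}}\label{sec:pf2}

Let $\mathcal S=[-1.1,-1]\cup[1,1.1]$. In Model I, the entries of $A$ are
independent and uniform on a symmetric subset of $\mathcal S$ with $2^h$
points. For each $u\in[r]$, exactly $s$ users have taste $e_u$, and the
remaining tastes are zero. Call the users with taste $e_1$ \emph{active}. In
Model II, the entries of $A$ and $B$ are independent and uniform on
$\mathcal S$, and all users are active.

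In both models, Assumption~\ref{as:unp} holds almost surely conditionally on
$B$, and $L_0$ is $\mu$-incoherent w.h.p.\ by~\eqref{eq:chernoff}. (In Model I
with $r=h=1$, this holds for $\mu=1$ as well.) There are $s$ active users, with
independent tastes from a common law $\nu$. We place all $n+n_c$ columns in a
uniformly random order. Unused corrupted columns reveal no entries.

\subsection{Condition (i)}

Let $A'$ be $A$ with the sign of $A_{11}$ reversed, and let
$N=\lfloor(1+\eps/2)ps\rfloor$. The adversary draws $N$ tastes from $\nu$. For
each of them it reveals the correct ratings on a random subset of
$\{2,\dots,m\}$, sampled at rate $p$. It also draws $X'\sim\Bin(s,p)$, and in
the first $\min\{X',N\}$ of these columns it reveals the rating of item $1$
according to $A'$.

A row that appears in $x$ of these columns requires $\min\{q,x\}$ numbers. In
Model I this is the entry $A_{i1}$, which costs one query or $h$ bits of the
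hint. In Model II the adversary measures either the $x$ ratings or the whole
row. The expected total is at most $q+f(N)$, and
$f(N)\le(N/\lfloor ps\rfloor)\kappa^*\le(1+0.6\eps)\kappa^*$. Since
$\kappa^*/q\ge pm/q\ge C_\eps\ell^2$, a Chernoff bound shows that the total is
at most $(1+\eps)\kappa^*-1$ w.h.p. The adversary gives up if the total exceeds
its budget. This changes probabilities by $O((m+n)^{-5})$, so we ignore it.

Let $X\sim\Bin(s,p)$ be the number of active users who rate item $1$. Condition
on $(A,X,X')$, with $X,X'\le N$. The inactive users' columns do not depend on
$A_{11}$. The active and forged columns have $s+N$ independent tastes from
$\nu$, and are sampled in the same way on rows $2,\dots,m$. Among them,
uniformly random disjoint subsets of sizes $X$ and $X'$ rate item $1$ according
to $A$ and $A'$, respectively. Hence the data have the same law given
$(A,X,X')$ as given $(A',X',X)$.

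The involution exchanging these two triples preserves their distribution.
Moreover, $\col(A)\ne\col(A')$ whenever rows $2,\dots,m$ of $A$ have rank $r$.
This event and the event $X,X'\le N$ are invariant under the involution and
hold w.h.p. Conditionally on them, every algorithm fails with probability at
least $1/2$.

\subsection{Condition (ii)}

Obtain $A'$ from $A$ by independently redrawing the first column in Model I,
and the entire matrix in Model II. The adversary simulates $s$ active users
of $A'$. This involves only the redrawn entries, so it requires no knowledge.
The data have the same law given $(A,A')$ as given $(A',A)$, and the two pairs
are equally distributed. The first column of $A'$ lies in $\col(A)$ with
probability at most $2^{r-m}$. The conclusion follows as before. \qed

\section{Proof of Theorem~\ref{thm:3}}\label{sec:pf3}

We show in turn that trimming removes few rows, that \eqref{eq:prog} recovers
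the column space on the remaining rows, and that every vote is decided
correctly. W.h.p.\ no authentic column is discarded, so we analyze the version
of the algorithm that never discards one.

\subsection{Trimming}

Let $x_i$ be the number of undiscarded corrupted columns that observe row $i$.
The number of pilot columns observing row $i$ is the sum of a $\Bin(n,\eta p)$
and a $\Bin(x_i,\eta)$ variable. Since $\zeta^2\eta pn\ge C\ell$, w.h.p.\ the
first is within $\zeta\eta pn/2$ of its mean for all $i$. Also w.h.p., the
second exceeds $3\zeta\eta pn/2$ whenever $x_i\ge2\zeta pn$, and is at most
$\zeta\eta pn/2$ whenever $x_i\le\zeta pn/4$. As $\sum_ix_i\le2pm\gamma n$, we
obtain, for small $c_\eps$,
\begin{equation}\label{eq:G}
x_i\le2\zeta pn\ \ (i\in G),\qquad m-|G|\le8\gamma m/\zeta\le\eta m/d .
\end{equation}

Let $L_1$ be the restriction of $L_0$ to $G$ and the main columns. By
\eqref{eq:G} and~\eqref{eq:chernoff}, w.h.p.\ it has rank $r$, and its singular
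vector matrices $U,V$ have squared row norms at most $2d/m$ and $2d/n$. Let
$T=\{UX^\top+YV^\top\}$ be its tangent space and $\Omega_1$ its set of observed
entries. Conditionally on $A$, the corrupted columns, the marks and the pilot
observations, the main authentic columns are still sampled independently at
rate $p$.

\subsection{Primal Construction}

Let $M_c$ be the corrupted part of the input to~\eqref{eq:prog}, observed on
$\Omega_c$. Let $\bar X$ minimize the coercive function
\[
\big\|[U^\top L_1,\ X]\big\|_*+\tau\|\Pj_{\Omega_c}(M_c-UX)\|_1,
\]
and put $\bar L=[L_1,\ U\bar X]$. Write the polar decomposition
$[U^\top L_1,\bar X]=P[V_1^\top,V_2^\top]$, where $P\succ0$ and
$V_1^\top V_1+V_2^\top V_2=I$. The nuclear norm is differentiable at a matrix of
full row rank. So optimality gives a matrix $H$, supported on $\Omega_c$, with
\begin{equation}\label{eq:kkt}
\|H\|_\infty\le\tau,\qquad U^\top H=V_2^\top,\qquad
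\ip{H}{M_c-U\bar X}=\tau\|\Pj_{\Omega_c}(M_c-U\bar X)\|_1 .
\end{equation}
By~\eqref{eq:G}, the product of the largest absolute row sum and the largest
absolute column sum of $H$ is at most $\tau^2\cdot2\zeta pn\cdot2pm=1/16$. Hence
$\|H\|\le1/4$, $V_1^\top V_1\succeq\frac{15}{16}I$, and the rows of $HH^\top U$
have norm at most $\frac1{16}\sqrt{2d/m}$.

\subsection{Dual Construction and Verification}

Define
\[
E:=(I-UU^\top)HH^\top U(V_1^\top V_1)^{-1},\qquad Z:=(U-E)V_1^\top .
\]
Then $\|E\|\le1/15$, and the rows of $E$ have norm at most
$\frac2{15}\sqrt{2d/m}$. Since $\col(V_1)=\col(V)$ and $\|V_1\|\le1$, the rows of
$V_1$ have norm at most $\sqrt{2d/n}$. Thus $Z\in T$ and
$\|Z\|_\infty\le3d/\sqrt{mn}$. Moreover, $Z$ does not depend on $\Omega_1$. The
next lemma is proved in Appendix~\ref{app:golf}.

\begin{lem}\label{lem:golf}
For a fixed $Z\in T$, w.h.p.\ $\Pj_{\Omega_1}$ is injective on $T$, and there
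is a matrix $Y$ supported on $\Omega_1$ such that
\[
\Pj_TY=Z,\qquad \|Y\|_\infty\le C\|Z\|_\infty/p,\qquad
\|Y-Z\|\le C\sqrt{\ell\max\{m,n\}/p}\,\|Z\|_\infty .
\]
\end{lem}

For large $C_1$ and $C_\eps$, this gives $\|Y\|_\infty<\tau$ and
$\|Y-Z\|\le1/4$. Set $Q=[Y,H]$. By~\eqref{eq:kkt},
\[
Q=U[V_1^\top,V_2^\top]+Q^\perp,\qquad
Q^\perp:=[\,Y-Z-EV_1^\top,\ (I-UU^\top)H\,].
\]
Since $Y-Z\in T^\perp$, we have $U^\top Q^\perp=0$ and
\[
Q^\perp[V_1^\top,V_2^\top]^\top=-EV_1^\top V_1+(I-UU^\top)HH^\top U=0 .
\]
Also $\|Q^\perp\|\le\frac14+\frac1{15}+\frac14<1$. So $\|Q\|=1$, and the left
singular space of $Q$ for the singular value $1$ is $\col(U)$.

For every $L$ we have $\|L\|_*\ge\ip QL$ and
$\tau\|\Pj_\Omega(M-L)\|_1\ge\ip Q{M-L}$. The right-hand sides sum to a
constant, and both inequalities are tight at $\bar L$. Hence both are tight at
every minimizer $L^*$ of~\eqref{eq:prog}. The first equality forces
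$\col(L^*)\subseteq\col(U)$. The second, with $\|Y\|_\infty<\tau$, forces $L^*$
to agree with $L_1$ on $\Omega_1$. By injectivity on $T$, the authentic part of
$L^*$ equals $L_1$, and so $\col(L^*)=\col(A_G)$.

The remaining steps commute with a change of basis, so we may assume
$\hat a_i=a_i$ on $G$. Injectivity also shows that screening keeps exactly those
main authentic columns with $b_j\ne0$, and gives them $v_j=b_j$.

\subsection{Voting}

Call a list \emph{tainted} if it contains a corrupted column. For $i'\in G$,
let $\Lambda_{i'}$ be the span of the tastes on its list. The following lemma
is proved in Appendix~\ref{app:enroll}.

\begin{lem}\label{lem:enroll}
W.h.p.\ the lists produced by \textsc{Enroll}$(D)$ satisfy the following, for
all $i\notin G$ and $D\subseteq D_i$.
\begin{enumerate}
\item[(a)] At most $(1-19\eta)\kappa^*$ lists are tainted.
\item[(b)] Let $F$ be a subspace of codimension $c\ge1$ spanned by tastes of
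authentic members of $D_i$. If $D$ contains all authentic members of $D_i$ with
tastes outside $F$, then
\[\sum_{i'\in G}\dim\big((\Lambda_{i'}+F)/F\big)\ge(1-6\eta)c\kappa^*.\]
\end{enumerate}
\end{lem}

Fix $i\notin G$. The columns that disagree with $a_i$ are all corrupted, so
their score is at most $(1-19\eta)\kappa^*$. For $a\ne a_i$, let $F$ be the span
of the authentic tastes in $D_i$ that are orthogonal to $a-a_i$. Every authentic
member outside $F$ disagrees with $a$. Each term in (b) is at most $c$, so the
columns that disagree with $a$ have score at least $(1-6\eta)\kappa^*$. Thus
$a_i$ wins if it is a candidate.

Consider one trial. The fraction $x$ of rows with tainted lists satisfies
$x\le\kappa^*/m$ and $x\le1-\eps/2$. The trial avoids these rows with
probability
\[
(1-x)^{N_1}\ge\exp\Big(-\frac{2\kappa^*N_1}{\eps m}\Big)\ge(2r)^{-7/\eps^2}.
\]
Conditionally on this, the draws are independent and uniform on the untainted
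rows. Let $F$ be the span of the tastes collected so far, and $c$ its
codimension. By (a) and (b), the next draw reduces $c$ by at least
$13\eta c\kappa^*/m\ge\eps c\kappa^*/(2m)$ in expectation. After $N_1$ draws,
the expected codimension is at most $re^{-\log(2r)}=1/2$. So with conditional
probability at least $1/2$, the collected equations are authentic and have full
rank, and their solution is $a_i$. Each trial therefore records $a_i$ with
probability at least $(2r)^{-8/\eps^2}$. All trials fail with probability at
most $e^{-10\ell}$, and a union bound over $i$ completes the proof. \qed

\section{Conclusion}\label{sec:concl}

The dependence of robustness on the sampling rate in~\cite{CXCS} arises only
when the manipulator's knowledge reaches the threshold~\eqref{eq:kstar}. Below
it, a partially informed adversary needs asymptotically as many columns as one
who knows nothing.

Our results concern noiseless ratings and a known, uniform sampling rate. With
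noise, approximate knowledge becomes useful to the adversary, and the threshold
should depend on the accuracy required. We have also not shown that the full
parameter range of Theorem~\ref{thm:1}, or the larger threshold of Model II,
can be reached in polynomial time.

\appendix

\section{Proof of Lemma~\ref{lem:close}}\label{app:close}

We use the following theorem~\cite{RBG}: a family of $N$ polynomials of degree
at most $\delta$ in $z$ variables has at most
$\binom{N\delta+z}{z}\le(N\delta+1)^z$ zero patterns.

Let $(J,L')$ be admissible and $J_1=J\cap J_0$. This set omits at most $n_c$
columns of each of $J$ and $J_0$. Both $L'$ and $L_0$ have
$\lfloor\eps n/d\rfloor$ disjoint column bases inside $J_1$. In Model I this
follows from Lemma~\ref{lem:bases}, since the rows of the right singular vector
matrix indexed by $J_1$ have Gram matrix at least
$(1-n_cd/n)I\succeq\eps I$. In Model II it follows from general position and
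$|J_1|\ge\eps n$. Lemma~\ref{lem:bases} also gives $\lfloor m/d\rfloor$ disjoint
row bases of $L'$.

Let $W\subseteq[m]\times J_1$ be the set on which $L'$ and $L_0$ differ. Put
$w=|W|$ and $g=\lfloor\eps\min\{m,n\}/d\rfloor$. By averaging, $L'$ has a row
basis $I'$ and a column basis $K'\subseteq J_1$ that together meet $W$ in a set
$W'$ of size at most $2w/g$. The matrix $L'_{I'K'}$ is invertible, and
$L'_{ij}=L'_{iK'}(L'_{I'K'})^{-1}L'_{I'j}$. Let $X$ be $L_0$ with the entries in
$W'$ replaced by variables. Then $W$ is the complement of a zero pattern of the
polynomials
\[
X_{iK'}\operatorname{adj}(X_{I'K'})X_{I'j}-\det(X_{I'K'})(L_0)_{ij},
\qquad(i,j)\in[m]\times J_1,
\]
which have degree at most $r+1$.

There are at most $2^n(m+n)^{2r}\le e^{2n}$ choices of $(J_1,I',K')$. There are
at most $e^{C\ell w/g}\le e^{pw/2}$ choices of $W'$ and a zero pattern. So $W$
belongs to a family of at most $e^{2n+pw/2}$ sets of size $w$, and this family
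depends only on $L_0$. By condition (a), $W$ contains no observed entry. For a
fixed set, this has probability at most $e^{-pw}$. Hence, except with
probability $mne^{-3n}$, every admissible pair has $w<10n/p$. One of the
$\lfloor\eps n/d\rfloor$ disjoint column bases of $L_0$ in $J_1$ then contains at
most $20d/(\eps p)$ elements of $W$. \qed

\section{Proof of Lemma~\ref{lem:forge}}\label{app:forge}

\subsection{Model I}

Fix a strategy and condition on the answers to its queries. This fixes its
output and the set $R_0$ of rows it has read. The other rows remain independent,
with their original laws.

Fix a nonempty set $D$ of corrupted columns and sets $R,R_1\subseteq[m]$ with
$|R_1|\le r|D|$. Put
\[
W=\Big(\bigcup_{j\in D}S_j\Big)\setminus(R\cup R_0\cup R_1),\qquad
u=r|D|+|R|.
\]
Reveal the rows outside $R\cup R_0$ in increasing order. For each $j\in D$,
maintain the affine space $\mathcal V_j$ of vectors $v$ such that
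$\ip{a_i}v=M_{ij}$ for all rows $i\in S_j$ revealed so far. Just before
revealing a row $i\in W$, take the first $j\in D$ with $i\in S_j$, and select by
a fixed measurable rule a nonzero $v\in\mathcal V_j$, if there is one. Call $i$
\emph{lucky} if such a $v$ exists and $\ip{a_i}v=M_{ij}$. Given the past, this
has probability at most $2^{-h}$. So all rows of $W$ are lucky with probability
at most $2^{-h|W|}$.

For each $u\ge1$ there are at most $e^{3u\ell}$ triples $(D,R,R_1)$. We take a
union bound over the strategies and triples, and use $h\ge1$. Except with
probability
\[
2^\beta\sum_{u\ge1}e^{3u\ell}\,2^{-\beta-20u\ell}=O((m+n)^{-10}),
\]
every set $W$ that consists of lucky rows has $|W|\le\beta/h+20u\ell$.

Now suppose that vectors $v_j$ as in (a) exist. Each $\mathcal V_j$ always
contains $v_j\ne0$, so it shrinks at most $r$ times. Let $R_1$ be the set of rows
at which some $\mathcal V_j$ shrinks. At a row of the resulting set $W$, every
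vector of the relevant $\mathcal V_j$ satisfies the new equation, so the row is
lucky. Therefore $\cov(D)\le|W|+t+u\le\kappa+21u\ell$, which proves (a).

For (b), apply (a) with $\kappa=0$ to the family of zero columns observed on the
sets $S_j$, $j\in J_0$. For (c), apply it to one fully observed zero column. A
rank deficiency would give $m\le21\ell(r+m/\ell^2)$, which is false for large
$C_\eps$.

\subsection{Model II}

Fix a strategy. By Fubini's theorem and induction on the queries, the
conditional law of $A$ given the answers almost surely has a density on an
affine space of dimension at least $mr-t$.

Fix $D$ and $R$. For any given vectors $v_j$ as in (a), the equations
$M_{ij}=\ip{a_i}{v_j}$ form a linear system in $A$ of rank at least
$\cov(D)-r|R|$. The vectors have $r|D|$ parameters. So the matrices $A$ for which
suitable vectors exist form a semialgebraic set of dimension at most
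\[ mr-\cov(D)+r|R|+r|D| . \]
If $\cov(D)>t+r|R|+r|D|$, this set has conditional probability zero. There are
finitely many choices of the strategy, $D$ and $R$, so (a) holds almost surely.

Almost surely, any $r$ rows of $A$ are linearly independent, which gives (c). It
also shows that the columns in (b) have $|S_j\setminus R|<r$, so that
$\cov(D)\le r|D|+r|R|$. \qed

\section{Proof of Lemma~\ref{lem:golf}}\label{app:golf}

We use three standard estimates; see \cite[Theorem 2.6 and Lemmas 3.1--3.2]{CLMW}
or \cite[Lemmas 4, 7 and 8]{CXCS}. Let $\Theta$ be sampled at rate
$\pi\ge Cd\ell/\min\{m,n\}$, and let $X\in T$ be fixed. With failure probability
$O((m+n)^{-10})$,
\begin{gather*}
\|\Pj_T-\pi^{-1}\Pj_T\Pj_\Theta\Pj_T\|\le\tfrac12,\qquad
\|X-\pi^{-1}\Pj_T\Pj_\Theta X\|_\infty\le\tfrac12\|X\|_\infty,\\
\|X-\pi^{-1}\Pj_\Theta X\|\le C\sqrt{\ell\max\{m,n\}/\pi}\,\|X\|_\infty .
\end{gather*}
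The first estimate with $\Theta=\Omega_1$ gives injectivity.

Let $u_0=\lceil10\ell\rceil$ and $\pi_u=\frac p8(2^{-u/2}+1/u_0)$ for
$1\le u\le u_0$. These rates sum to less than $p$, so we may couple $\Omega_1$ to
contain independent samples $\Theta_u$ of rates $\pi_u$. Put
\[
Z_0=Z,\qquad Z_u=Z_{u-1}-\pi_u^{-1}\Pj_T\Pj_{\Theta_u}Z_{u-1},\qquad
Y'=\sum_{u=1}^{u_0}\pi_u^{-1}\Pj_{\Theta_u}Z_{u-1}.
\]
Then $\Pj_TY'=Z-Z_{u_0}$, and w.h.p.\ $\|Z_u\|_\infty\le2^{-u}\|Z\|_\infty$ for
all $u$. Summing geometric series gives $\|Y'\|_\infty\le C\|Z\|_\infty/p$ and
\[
\|\Pj_{T^\perp}Y'\|\le\sum_u\|Z_{u-1}-\pi_u^{-1}\Pj_{\Theta_u}Z_{u-1}\|
\le C\sqrt{\ell\max\{m,n\}/p}\,\|Z\|_\infty .
\]
Finally, let $Y=Y'+\Pj_{\Omega_1}(\Pj_T\Pj_{\Omega_1}\Pj_T)^{-1}Z_{u_0}$, with
the inverse taken on $T$. Then $\Pj_TY=Z$ and $Y-Z=\Pj_{T^\perp}Y$. The added
term has Frobenius norm at most $\sqrt{2/p}\,\|Z_{u_0}\|_F\le\|Z\|_\infty$, so
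both bounds persist. \qed

\section{Proof of Lemma~\ref{lem:enroll}}\label{app:enroll}

\paragraph{Part (a).} Given the marks and the authentic sets $S_j$, the set $G$
is a function of the corrupted columns. So a strategy followed by restriction to
$G$ is again a strategy, and Lemma~\ref{lem:forge}(a) applies to the restricted
columns with $R=\emptyset$.

Suppose that $y$ lists are tainted and that $N$ corrupted columns appear on
lists. Each of these columns is on at least $\theta$ lists, and each list has at
most $r$ members, so $\theta N\le ry$. These columns passed the screening, and
their coverage within $G$ is at least $y$. Hence
\[
y\le\kappa+21\ell rN\le\kappa+(21\ell r^2/\theta)\,y\le\kappa+\eta y .
\]
This gives $y\le(1-20\eta)\kappa^*/(1-\eta)\le(1-19\eta)\kappa^*$.

\paragraph{Part (b).} By \eqref{eq:chernoff} and Lemma~\ref{lem:bases}, w.h.p.\
the main authentic columns observing any given row contain
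$k'=\lfloor(1-2\eta)ps\rfloor$ disjoint bases. Put $N=\min\{k',N_0\}$, so that
$f(N)\ge(1-3\eta)\kappa^*$. Condition on everything except the observed
locations of the main authentic columns in the rows $G$.

Fix $i$ and $F$. Among the main authentic columns observing row $i$, choose $N$
disjoint groups of $c$ columns, each of which forms a basis modulo $F$. For
$i'\in G$, let $X_{i'}\in[0,c]$ be the rank modulo $F$ of the chosen columns that
observe $i'$. Reveal the groups one at a time. If the current rank deficiency is
$c'$, the next group contains $c'$ columns that would remove it, and each
observes $i'$ with probability $p$. So the expected deficiency is multiplied by
at most $1-p$, and
\[ \mathbb EX_{i'}\ge c\,(1-(1-p)^N)=cf(N)/m . \]
The $X_{i'}$ are independent, $|G|\ge(1-\eta)m$ and $f(N)\ge pm$. Hence
$\sum_{i'}X_{i'}\ge(1-2\eta)cf(N)$, except with probability $e^{-\eta^2pm/4}$.
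There are at most $m(n+1)^r$ pairs $(i,F)$, so w.h.p.\ this holds for all of
them.

All chosen columns belong to $D$. When \textsc{Enroll}$(D)$ ends, every $j\in D$
has $v_j\in\Lambda_{i'}$ for all but fewer than $\theta$ rows
$i'\in S_j\cap G$. By~\eqref{eq:f}, $\theta N\le\eta f(N)$. Therefore
\[
\sum_{i'\in G}\dim\big((\Lambda_{i'}+F)/F\big)\ge\sum_{i'\in G}X_{i'}-\theta cN
\ge(1-3\eta)cf(N)\ge(1-6\eta)c\kappa^*.
\]
This proves the lemma. \qed

\end{document}
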